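# A CONVERSE AVERAGING THEORY FOR SIGN-SIGN LMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks what instability of the averaged equation implies for the sign-sign algorithm. The input is assumed exponentially mixing, with a regular regressor distribution, positive conditional densities and correlated signs. For every such input, the parameter error has a bounded exponential moment exactly when the averaged equation is stable. Under an additional hyperbolicity and nondegeneracy assumption on the averaged equation, weaker forms of stability are decided by one index $\alpha$, formed from Lyapunov exponents, entropy and radial growth. The algorithm diverges almost surely if $\alpha=0$. It is recurrent but has no steady state if $0<\alpha<1$. Its error has a power law tail of exponent $\alpha-1$ if $1<\alpha<\infty$. Six-tap examples realize a dense set of positive values of $\alpha$. Thus the algorithm can be mean square stable although the averaged equation is unstable, and it can fail to settle although almost every averaged trajectory converges.

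## 1. INTRODUCTION

The sign-sign algorithm is the version of LMS that keeps only the signs of the regressor and of the error. With regressor $X_k=(x_k,\dots,x_{k-n+1})'$ and gain $\mu>0$, its parameter error obeys

$$\theta_{k+1}=\theta_k-\mu\,\mathrm{sgn}(X_k)\,\mathrm{sgn}(X_k'\theta_k). \tag{1.1}$$

The averaged equation, in differential form and stopped at the origin, is

$$\dot\theta^a=-f_{av}(\theta^a),\qquad f_{av}(\theta)=E\{\mathrm{sgn}(X_k)\,\mathrm{sgn}(X_k'\theta)\}. \tag{1.2}$$

Anderson, Mareels, Sethares and Johnson [1] showed that (1.1) follows the averaged equation over finite intervals, and that the latter converges for Gaussian inputs. They sought to separate the suitable inputs from the unsuitable ones. In their simulations the two equations always diverged together, but they could not prove that instability of the averaged equation implies instability of the algorithm.

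The answer depends on how rare the diverging trajectories are. Suppose that (1.2) diverges along a ray at logarithmic rate $\rho$, while nearby directions leave the ray along one axis at rate $\lambda$ and then converge. A fraction $R^{-\lambda/\rho}$ of the initial directions then produce a burst of height $R$, which lasts a time of order $R$. The algorithm restarts from a random direction whenever it returns to the origin. One therefore expects it to spend a fraction $R^{1-\lambda/\rho}$ of its time above level $R$.

We prove a general form of this law, which allows periodic and chaotic motion of the direction $\theta^a/\|\theta^a\|$. The ratio $\lambda/\rho$ becomes

$$\alpha=\inf_{\nu:\ \rho(\nu)>0}\ \frac{\chi(\nu)-h(\nu)}{\rho(\nu)},\qquad \inf\emptyset=\infty. \tag{1.3}$$

Here $\nu$ ranges over the ergodic measures of the flow of directions, $\chi$ is the sum of the positive Lyapunov exponents, $h$ is the entropy, and $\rho$ is the mean growth rate of $\log\|\theta^a\|$. Under Assumptions 1 through 5 below, the $p$-th moment of the error is bounded for $p<\alpha-1$ and unbounded for $p>\alpha-1$. The threshold does not depend on $\mu$.

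Earlier work on (1.1) gives divergent deterministic examples [2], convergence for certain white inputs [3], separate sufficient conditions for convergence and divergence [4], and finite horizon or local results [5], [6]. Equation (1.2) is also a fluid limit. Stability of a fluid limit is known to imply stability of the underlying Markov chain [7], [8]. The converses in [9], [10] need instability across the fluid solutions, and an unrestricted converse fails for queueing networks [11]. Criteria involving branching trajectories were developed for piecewise constant drifts in [12]. We know of no earlier formula for the stability threshold or the tail when the drift is continuous and only exceptional trajectories diverge.

The use of $\chi-h$ as an escape rate is classical [13]. Kifer [14] proved that it persists under small diffusion, and power laws near noisy saddles are studied in [15]. In our problem the noise is discrete, dependent and discontinuous in $\theta$, and its relative size varies without bound during a burst. We treat it by comparison with random maps. The integration over unstable discs in Section 3 follows an idea familiar from [16].

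Section 2 proves a local limit theorem and a converse that needs no hyperbolicity (Theorem 1). Section 3 estimates the growth of perturbed averaged trajectories. Section 4 derives the classification by $\alpha$ (Theorem 2), and Section 5 constructs the examples (Theorem 3).

## 2. STOCHASTIC AVERAGING AT LARGE PARAMETER ERRORS

Let $n\ge2$. The initial error is deterministic, and none of its coordinates is an integer multiple of $\mu$. All coordinates of $\theta_k$ then stay away from zero. Since $\theta_k/\mu$ obeys (1.1) with unit gain, we take $\mu=1$ in the proofs. Write

$$H(\theta,X)=-\mathrm{sgn}(X)\,\mathrm{sgn}(X'\theta),\qquad v=-f_{av},\qquad \xi=H-v.$$

Let $\mathcal F_k$ be generated by the samples up to $x_k$. The *past* at time $k$ is $\mathcal F_{k-1}$, which determines $\theta_k$. The positive constants $C,c$ may change from line to line.

**Assumption 1:** The input is stationary, and $|\Pr(B\mid\mathcal F_k)-\Pr(B)|\le Ce^{-cm}$ for every event $B$ determined by $x_{k+m},x_{k+m+1},\dots$

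**Assumption 2:** The direction $X_k/\|X_k\|$ has a bounded density, and $f_{av}$ is $C^2$ off the coordinate axes.

The axes are excepted because even the Gaussian $f_{av}$ has a corner there. The density bound gives

$$\Pr\{|X_k'\theta|\le\varepsilon\|X_k\|\|\theta\|\}\le C\varepsilon, \tag{2.1}$$

so $v$ is Lipschitz away from the origin.

**Assumption 3:** The conditional law of $x_{k+1}$ given $\mathcal F_k$ is at least $p_0(x)\,dx$, for a fixed positive continuous function $p_0$.

**Assumption 4:** $E\{\mathrm{sgn}\,x_0\ \mathrm{sgn}\,x_d\}\ne0$ for some $1\le d\le n/2$.

Assumption 4 implies that $v$ is not tangent to any coordinate axis.

*Remark:* Call an input *Markov modulated* if a finite, irreducible, aperiodic chain selects the density of each sample, and the samples are conditionally independent. If the densities are positive Schwartz functions, Assumptions 1 through 3 hold. For smoothness of the $i$-th component of $f_{av}$, integrate first over a tap $j\ne i$ with $\theta_j\neq0$. The Gaussian mixture simulated in [1] is of this type.

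Change time in (1.2) to

$$d\theta/d\tau=\|\theta\|\,v(\theta)/(4\sqrt n). \tag{2.2}$$

The flow $\Phi_\tau$ of (2.2) commutes with dilations, so it induces a flow of directions on the unit sphere $S$. Along it, $\log\|\theta\|$ grows at rate $\rho(\phi)=\phi'v(\phi)/(4\sqrt n)$. Put $F=\Phi_1$, and let $t(\theta)$ be the time that (1.2) takes from $\theta$ to $F(\theta)$. Then $c\|\theta\|\le t(\theta)\le\|\theta\|/(3\sqrt n)$, so neither (1.1) nor (1.2) moves more than $\|\theta\|/3$ in this time. Trajectories meet the axes only at isolated times. Dominated convergence in the variational equation therefore shows that $\Phi_\tau$ is $C^1$.

**Lemma 1:** Let $\theta_k=r\phi$ with $\phi\in S$, and put $N=\lfloor t(\theta_k)\rfloor$ and $A=r^{-1/2}(\theta_{k+N}-F(\theta_k))$. Conditionally on the past, as $r\to\infty$, all moments of $A$ stay bounded and its law approaches a centered normal law with covariance $Q(\phi)$. Both statements are uniform in $\phi$ and the past. The matrix $Q$ is continuous and positive definite.

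*Proof:* Take $k=0$, and let $\|\cdot\|_q$ be the conditional $L^q$ norm, $q\ge2$. Let $y(t)$ solve (1.2) from $\theta_0$. Put $\Delta=\max_{m\le N}\|\theta_m-y(m)\|$ and $\ell=\lceil\log^2r\rceil$. The first $\ell$ steps contribute $O(\ell)$. For $m\ge\ell$, write

$$\xi(\theta_m,X_m)=\xi(y(m),X_m)+a_m+b_m,\qquad a_m=\xi(\theta_m,X_m)-\xi(\theta_{m-\ell},X_m).$$

Given $\mathcal F_{m-\ell}$, the law of $X_m$ is within $r^{-2}$ of its stationary law. We have $\|a_m\|\le C(I_m+\ell/r)$, where $I_m$ indicates the event $|X_m'\theta_{m-\ell}|\le\ell\sqrt n\|X_m\|$. By (2.1), $I_m$ has conditional mean $O(\ell/r)$. Similarly, $b_m$ has conditional mean $O(r^{-2})$ and conditional second moment $O((\Delta+\ell)/r)$.

Apply Rosenthal's martingale inequality [17] in each residue class modulo $\ell$. The largest partial sum of $a_m+b_m$ then has norm at most $C\ell(1+\|\Delta\|_q^{1/2})$. The terms $\xi(y(m),X_m)$ are bounded, centered and exponentially mixing, so their largest partial sum has norm $O(\sqrt r)$. Gronwall's inequality gives

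$$\|\Delta\|_q\le C\big(\sqrt r+\ell+\ell\|\Delta\|_q^{1/2}\big).$$

Hence $\|\Delta\|_q=O(\sqrt r)$, and the sums of $a_m+b_m$ are $o(\sqrt r)$.

Linearize $v$ about $y$. The fraction of time that $y$ spends near the axes is uniformly small, so

$$A=r^{-1/2}\sum_{m<N}\Psi(m)\,\xi(y(m),X_m)+o(1)$$

in probability, where $\Psi(u)$ is the derivative of the flow of (1.2) from time $u$ to time $t(\theta_0)$. The central limit theorem for bounded, exponentially mixing arrays gives the limit law, with

$$Q(\phi)=r^{-1}\int_0^{t(\theta_0)}\Psi(u)\,\Sigma(y(u))\,\Psi(u)'\,du.$$

Here $\Sigma(\theta)$ is the long run covariance of $H(\theta,X_m)$. It is continuous by Assumptions 1 and 2. It remains to show that $\Sigma(\theta)>0$ off the axes.

Suppose that $a'\Sigma(\theta)a=0$ with $a\ne0$. In the martingale-coboundary decomposition [17] of $a'\xi(\theta,X_m)$, the martingale vanishes and the coboundary is bounded. The partial sums are therefore bounded almost surely. By Assumption 3, $a'H(\theta,X_m)$ then has mean $a'v(\theta)$ along every periodic input with no zero sample and no zero error.

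Now set $x_0=0$ and regard the errors $X_m'\theta$, $0\le m<n$, as linear functions of the other samples. They are linearly independent. Indeed, a relation with coefficients $\beta_m$ would make $(\sum\beta_mz^m)(\sum\theta_iz^{1-i})$ constant, and the second factor is not a monomial. We may thus give these errors any sign vector $\sigma$, and we choose $a'\sigma\ne0$. Extend the samples generically to a periodic input of long period. Replacing its zero sample by a tiny positive or a tiny negative number gives two inputs whose sums of $H$ over a period differ by $2\sigma$. This is a contradiction. ∎

Next we show that the algorithm can reach any region.

**Lemma 2:** There is $C$ such that, whenever $\|\theta_k\|\le M$ and $y\in R^n$, the algorithm comes within $C$ of $y$ in at most $N_0$ steps with conditional probability at least $c$. The constants $N_0,c$ depend only on $M$ and a bound for $\|y\|$.

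*Proof:* We prescribe a bounded interval for each sample, and Assumption 3 gives the probability bound. First fill the delay line with samples in $[1,2]$. Only finitely many errors are then possible. Write $s_k=\mathrm{sgn}\,x_k$, and let $\sigma_k$ be the sign of the first coordinate of $\theta_k$.

Let the magnitudes of the samples increase so quickly that the newest sample determines the error sign. The first coordinate moves into $(-1,1)$, after which $\sigma_k$ alternates. Coordinate $d+1$ changes by $-\sigma_ks_ks_{k-d}$.

Consider a long block of even length in which $s_k=1$ except at four interior times. Two of these are $m-d_0$ and $m$, where $1\le d_0<n$. The other two have the opposite parities and are far from each other and from the first pair. Write $s_k=1-2a_k$. The constant and linear terms cancel over the block, leaving the displacement $-4\sigma_me_{d_0+1}$. Such blocks place coordinates $2,\dots,n$ within $4$ of any chosen values.

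Then let the magnitudes decrease quickly. After $n$ steps, the oldest sample determines the error sign. The last coordinate moves toward zero by one at each step, while the choice of $s_k$ moves the first coordinate in either direction. In $\lfloor|y_1|\rfloor$ steps the first coordinate arrives near $y_1$. If the last coordinate starts far enough from zero to keep its sign, the displacements in this phase do not depend on the starting values. They can therefore be compensated in the first phase, up to a bounded error. ∎

To compare the algorithm with a smooth process, we sample it and blur the samples. From a starting time $k_0$, put

$$Y_j=\theta_{k_j},\qquad k_{j+1}=k_j+\lfloor t(Y_j)\rfloor,\qquad Z_j=Y_j+\eta\|Y_j\|^{1/2}U_j,$$

where $0<\eta\le1/2$. The $U_j$ are independent of each other and of the input. Their common density is smooth, positive in the open unit ball and zero outside it. They do not affect the algorithm. Define $w_j$ by

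$$Z_{j+1}=F(Z_j)+\|Z_j\|^{1/2}w_j, \tag{2.3}$$

and let $\gamma_\phi$ be the centered normal density with covariance $Q(\phi)$.

**Proposition 1:** For every $\varepsilon,q>0$ there are $\eta,R_0$ with the following property. If $\|Z_j\|\ge R_0$ and $\phi=Z_j/\|Z_j\|$, then the density $p$ of $w_j$, given the past at $k_j$ and $U_0,\dots,U_j$, satisfies

$$|p(w)-\gamma_\phi(w)|\le\varepsilon(1+\|w\|)^{-q}. \tag{2.4}$$

*Remark:* By approximation, we may and shall take $Q$ in (2.4) to be smooth.

*Proof:* We have $w_j=(1+o(1))A+b+\eta c_jU_{j+1}$ as $\|Z_j\|\to\infty$, with $A$ as in Lemma 1. The vector $b$ is fixed by the conditioning, and $\|b\|\le C\eta$. The factor $c_j=(\|Y_{j+1}\|/\|Z_j\|)^{1/2}$ lies in $[1/2,2]$ and approaches $\|F(\phi)\|^{1/2}$ in probability.

Integrate over $U_{j+1}$ first. For fixed $\eta$, the values $p(w)$ are expectations of uniformly bounded, uniformly Lipschitz functions of $(A,c_j)$. By Lemma 1, $p$ approaches uniformly the density obtained by replacing $A$ and $c_j$ with their limits. The moment bounds give $p(w)\le C_\eta(1+\|w\|)^{-q-1}$, so the convergence also holds with the weight in (2.4). For small $\eta$, the limiting density is within $\varepsilon/2$ of $\gamma_\phi$ in this weighted norm. ∎

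This already gives a converse that assumes nothing about the shape of the averaged trajectories.

**Theorem 1:** Let Assumptions 1 through 4 hold.

(a) If every solution of (1.2) tends to the origin, then $\sup_kE\exp(c\|\theta_k\|/\mu)<\infty$ for some $c>0$.

(b) Otherwise, $\sup_k\Pr\{\|\theta_k\|>\mu R\}\ge\exp(-C\sqrt R\log R)$ for all large $R$. In particular, no exponential moment is bounded.

(c) If some solution of (1.2) diverges at least linearly in time, the bound in (b) improves to $R^{-C}$. In particular, some power moment is unbounded.

*Remark:* Part (a) is the usual fluid limit argument. The converses (b) and (c) need only one bad trajectory.

*Proof:* If every $\phi\in S$ has some $j$ with $\|F^j\phi\|<1$, compactness shows that $F^j$ tends to zero uniformly and exponentially. Otherwise some $\phi_*$ has $\|F^j\phi_*\|\ge1$ for all $j$. These are the cases (a) and (b).

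In case (a), choose $J$ with $\|\Phi_J\theta\|\le\|\theta\|/2$, and put $V(\theta)=\int_0^J\|\Phi_\tau\theta\|\,d\tau$. This function is $C^1$ and homogeneous of degree one, and $\nabla V\cdot v\le-c$. By Assumption 1 and (2.1), the conditional mean of $\theta_{k+m}-\theta_k$ is $mv(\theta_k)+O(1+m^2/\|\theta_k\|)$. For a large fixed $m$, the process $V(\theta_{im})$ thus has bounded increments and conditional drift at most $-1$ above some level. Such a process has a bounded exponential moment [18].

In case (b), put $y_0=R_1\phi_*$ with $R_1$ large, and

$$y_{j+1}=(1+\|F(y_j)\|^{-1/2})F(y_j).$$

By Lemma 2, we can begin with $\|Z_0-y_0\|\le\|y_0\|^{1/2}$ with positive probability. If $\|Z_j-y_j\|\le\|y_j\|^{1/2}$, the same inequality holds at $j+1$ whenever $w_j$ lies in a certain ball of radius $1/2$ with bounded center. By (2.4), this has conditional probability at least $c$.

Now $y_j=c_jR_1F^j\phi_*$, and $c_j$ grows by a factor of at least $1+(4R)^{-1/2}$ while $\|y_j\|\le2R$. Hence $\|y_j\|>2R$ for some $j\le C\sqrt R\log R$. With probability at least $c^{j+1}$, the algorithm therefore exceeds $R$ within $R^2$ steps. This proves (b).

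In case (c), some direction has $\|F^j\phi_*\|\ge C^{-1}e^{cj}$, and the same argument needs only $j\le C\log R$. ∎

## 3. BEHAVIOR OF THE AVERAGED EQUATION UNDER PERTURBATION

To find the exact exponent we need information about the flow of directions. We use the standard theory of hyperbolic flows [19], and count a hyperbolic equilibrium as a basic set. An open set is *trapping* if the flow carries its closure into it at every positive time.

**Assumption 5:** There is a nonempty trapping set $\mathcal U\subset S$, possibly all of $S$, with these properties.

(i) Every invariant measure on the set $\mathcal A$ of directions that never enter $\mathcal U$ has $\rho(\nu)<0$.

(ii) The chain components in $\mathcal U$ are finitely many hyperbolic basic sets $\Lambda_1,\dots,\Lambda_L$. They avoid the coordinate axes, and the stable and unstable manifolds of their orbits meet transversally.

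(iii) On no attractor $\Lambda_i$ does $\rho$ have mean zero under the Sinai-Ruelle-Bowen (SRB) measure.

*Remark:* With $\mathcal U=S$, condition (ii) is the usual condition for structural stability, together with avoidance of the axes. For an attracting equilibrium or cycle, (iii) says that the radius does not stay constant on average. If there are only equilibria, (1.3) is explicit. A unit vector with $v(\phi)=c\phi$, $c>0$, contributes $\sum_i(\mathrm{Re}\,\lambda_i/c-1)^+$, where the $\lambda_i$ are the eigenvalues of $Dv(\phi)$.

Define the pressures

$$P_i(s)=\sup_{\nu\text{ on }\Lambda_i}\{h(\nu)-\chi(\nu)+s\rho(\nu)\},\qquad P=\max_iP_i.$$

We use the following results of Bowen and Ruelle [13] on basic sets of $C^2$ flows. Always $P_i(0)\le0$, with equality exactly for attractors. The stable set of a nonattractor has measure zero. An attractor has a unique maximizing measure $\nu_i$ at $s=0$, its SRB measure, so that $P_i'(0)=\rho(\nu_i)$. Almost every point of its basin has the time averages of $\nu_i$.

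If some attractor has $\rho(\nu_i)>0$, then $\alpha=0$, and (1.2) diverges from a set of positive measure. Otherwise, almost every solution reaches the origin, and $P(s)<0$ for small $s>0$. In that case $\alpha>0$, and convexity gives

$$P(s)<0\quad(0<s<\alpha),\qquad P(s)>0\quad(s>\alpha). \tag{3.1}$$

Call a $C^1$ map $G$ *$\delta$-close* to $F$ if $\|G(x)-F(x)\|\le\delta\|x\|$ and $\|DG(x)-DF(x)\|\le\delta$ for all $x\neq0$. For a sequence of such maps, write $x_0=x$ and $x_j=G_j(x_{j-1})$. In Sections 3 and 4, $x_j$ denotes such an orbit. Let $dm=\|x\|^{-n}dx$. Both closeness and $m$ are unaffected by dilations.

**Proposition 2:** Let Assumption 5 hold.

(a) Let $\mathcal V$ be $\mathcal U$ or a small trapping neighborhood of one attractor, and let $P_{\mathcal V}$ be the largest pressure of a basic set in $\mathcal V$. For each real $s$ and each $\varepsilon>0$, there are $\delta,C$ such that every $\delta$-close sequence satisfies

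$$\int_{1\le\|x\|\le16,\ x/\|x\|\in\mathcal V}\|x_j\|^s\,dm\le Ce^{(P_{\mathcal V}(s)+\varepsilon)j}.$$

(b) Suppose that $s>0$ and $P_i(s)>0$ for some $i$. There are $\delta,T,c$ such that, for every $\delta$-close sequence and $R\ge2$, the following set has measure at least $cR^{-s}$. It consists of the $x$ with $1\le\|x\|\le2$ for which $\|x_0\|,\|x_T\|,\|x_{2T}\|,\dots$ at least doubles at each stage until it exceeds $R$.

*Proof:* Measure lengths in the dilation invariant metric $\|dx\|/\|x\|$. Over $\Lambda_i$ there is an invariant splitting $E^u\oplus E^{cs}$. The space $E^u$, of dimension $d_i$, is expanded. The space $E^{cs}$ consists of the stable, flow and radial directions. Let $J_T$ be the Jacobian of $F^T$ on $E^u$. By the variational principle, $P_i(s)$ is the exponential growth rate of

$$\sum_z\|F^Tz\|^s/J_T(z) \tag{3.2}$$

over optimal $T$-spanning or $T$-separated subsets of $\Lambda_i$, in the limit of fine resolution.

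Extend the splitting to a neighborhood and adapt the metric. A narrow cone about $E^u$ is then expanded and mapped strictly into itself. Choose the cone and a length $\delta_0$ so small that, within $O(\delta_0)$ of a direction $z\in\Lambda_i$, two estimates hold for every sufficiently close $G$. Its Jacobian on $d_i$-planes in the cone is within a factor $e^{\varepsilon}$ of $J_1(z)$, and its radial growth is within a factor $e^{\varepsilon}$ of $\|Fz\|$.

An *$i$-plaque* is a Borel set over this neighborhood, of diameter at most $\delta_0$, whose chords lie in the cone. It is a Lipschitz graph over a subset of $E^u$. For $g\ge0$, let $|g|_i$ be the supremum over $i$-plaques of the $d_i$-dimensional integral of $g$. When $d_i=0$, this is the supremum of $g$.

*Step 1: a stay near one basic set.* For large $T$, choose a $(T,\delta_0/2)$-spanning set for which (3.2) is at most $e^{(P_i(s)+\varepsilon)T}$. Take an isolating neighborhood $O_i$ of $\Lambda_i$, and $\delta$, so small that each perturbed orbit starting over $O_i$ follows some spanning point $z$ within $\delta_0$, in direction, for $T$ steps.

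Divide a plaque according to $z$. By induction, the images of each piece have their chords in the cone and have diameter $O(\delta_0)$. The last image is a union of at most $C$ plaques, with $C$ independent of $T$. Changing variables on each piece gives

$$\big|1_{O_i}(x)\,(\|x_T\|/\|x\|)^s\,g(x_T)\big|_i\le Ce^{(P_i(s)+C\varepsilon)T}|g|_i .$$

Choose $T$ large enough to absorb the first constant, and iterate. A stay of any length $t$ over $O_i$ then multiplies the norm by at most $C'e^{(P_i(s)+C\varepsilon)t}$.

*Step 2: a transition.* Given $K$, we claim that there is $N$ with the following property, for small $\delta$. Restrict to orbits that spend $N$ steps over $O_i$, then $K'\le K$ arbitrary steps, and then $N$ steps over $O_l$. The corresponding weighted composition operator is bounded from $|\cdot|_l$ to $|\cdot|_i$.

Let $\Gamma$ be the compact set of directions whose backward orbit stays in $\bar O_i$ and whose forward orbit stays in $\bar O_l$ from step $K'$ on. Each $z\in\Gamma$ lies on an unstable manifold of $\Lambda_i$ and a stable manifold of $\Lambda_l$. The flow and radial directions lie in the center-stable space at $z$, so transversality gives $E^u(z)+E^{cs}(z)=R^n$. Hence $E^u(z)$ contains a $d_l$-plane $\Pi(z)$ complementary to $E^{cs}(z)$. Some iterate of $DF$ carries $\Pi(z)$ into the interior of the cone over $O_l$. The same iterate works for nearby points and planes, so finitely many $z$ suffice.

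For large $N$ and small $\delta$, the orbits in question are near $\Gamma$ after their first $N$ steps. Cut a plaque into boundedly many small pieces. By contraction of the cone, the image of each piece at that time is a graph with chords nearly parallel to one of the spaces $E^u(z)$. Slice its base parallel to $\Pi(z)$. Each slice is carried into boundedly many $l$-plaques, and all Jacobians are bounded above and below. Fubini's theorem proves the claim.

*Step 3: itineraries.* The $\Lambda_i$ are chain components. A sufficiently accurate pseudo-orbit that begins and ends close enough to $\Lambda_i$ therefore remains in $O_i$. It can also avoid fixed neighborhoods of all the $\Lambda_i$ only for a bounded time. So, for some $K_0$ and small $\delta$, each orbit starting over $\mathcal V$ consists of at most $L$ stays over the $O_i$ and at most $K_0$ other steps.

Choose $K_1<\dots<K_{L+2}$ so that $K_{a+1}$ exceeds twice the $N$ of Step 2 for $K=K_0+LK_a$. For each itinerary, one of the intervals $[K_a,K_{a+1})$ contains no length of a stay. Count the shorter stays as parts of transitions. Apply Step 2 to each transition between long stays, and Step 1 to the remainder of each long stay.

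At the start of the first long stay, the transported measure has bounded density on a bounded shell, and can be sliced into plaques. After the last long stay only boundedly many steps remain, and $|1|_i\le C$. The number of itineraries of length $j$ is polynomial in $j$. Since $\varepsilon$ is arbitrary, (a) follows.

*Step 4: the lower bound.* Take $\varepsilon$ much smaller than $P_i(s)$. If $\delta_0$ is small, there are arbitrarily large $T_0$ and $(T_0,K\delta_0)$-separated sets $\mathcal E\subset\Lambda_i$ for which (3.2) is at least $e^{(P_i(s)-\varepsilon)T_0}$. Here $K$ is a large constant depending only on the flow. Since $P_i(0)\le0$, the points with $\|F^{T_0}z\|^s\le e^{P_i(s)T_0/2}$ contribute a negligible share. Delete them.

Fix $\delta'\ll\delta_0$. A *full disc* is a $C^1$ disc of dimension $d_i$ and radius $\delta_0$, tangent to the cone, whose center lies within $\delta'$ of $\Lambda_i$ in direction. Let $W$ be one. By transitivity and shadowing, each $z\in\mathcal E$ has a companion $z^*\in\Lambda_i$ within $2\delta'$ of the direction of the center, whose orbit follows that of $z$ within $\delta_0$ after a delay of at most $T_1$. The integer $T_1$ is independent of $T_0$ and $W$. Keeping a fixed fraction of (3.2), we may assume that the delays nearly agree. The companions are then separated by a large multiple of $\delta_0$ within $T=T_0+T_1+1$ steps.

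The disc meets the center-stable manifold of $z^*$ at a point $x^z$ within $O(\delta')$ of its center. The $F$-orbit of $x^z$ follows that of $z^*$ and approaches $\Lambda_i$ exponentially. Thus, for large $T$ and small $\delta$, the direction of $x^z_T$ is within $\delta'$ of $\Lambda_i$. By expansion, $x^z$ has a neighborhood $V_z\subset W$ that follows it within $O(\delta_0)$ and is mapped onto a full disc centered at $x^z_T$. The sets $V_z$ are disjoint.

On $V_z$, the Jacobian $\mathrm{Jac}$ and the radial growth of the $T$-step map are within factors $Ce^{C\varepsilon T}$ of $J_{T_0}(z)$ and $\|F^{T_0}z\|$. For large $T$, the radius therefore at least doubles on each $V_z$, and

$$\sum_z\frac{\|x_T^z\|^s}{\sup_{V_z}\mathrm{Jac}}\ge r(W)^s, \tag{3.3}$$

where $r(W)$ is the norm of the center of $W$.

Let $C_T$ bound the growth over $T$ steps. We claim that, if $r(W)\le4C_TR$, the points of $W$ that keep doubling until they exceed $R$ have measure at least $c\,(r(W)/R)^s$. This is clear when $r(W)\ge2R$. For smaller $r(W)$ it follows from (3.3) by downward induction on $\lfloor\log_2r(W)\rfloor$. An open part of the shell $1\le\|x\|\le2$ is foliated by full discs, which proves (b). ∎

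## 4. THE STABILITY INDEX OF THE ALGORITHM

We can now classify the behavior of the algorithm itself.

**Theorem 2:** Let Assumptions 1 through 5 hold, let $\mu>0$, and define $\alpha$ by (1.3).

(a) If $\alpha=0$, then (1.2) diverges from a set of positive measure, and $\|\theta_k\|\to\infty$ almost surely.

(b) If $\alpha>0$, then (1.2) reaches the origin from almost every initial condition, and $\theta_k$ almost surely returns infinitely often to a fixed ball. For $p>0$, the quantity $\sup_kE\|\theta_k\|^p$ is finite when $p<\alpha-1$ and infinite when $p>\alpha-1$.

(c) If $0<\alpha<1$, then $K^{-1}\sum_{k\le K}\Pr\{\|\theta_k\|\le M\}\to0$ for every $M$.

(d) If $1<\alpha<\infty$, then for each $\varepsilon>0$ and all large $R$,

$$R^{1-\alpha-\varepsilon}\le\liminf_{K\to\infty}\frac1K\sum_{k\le K}\Pr\{\|\theta_k\|>\mu R\}\le\sup_k\Pr\{\|\theta_k\|>\mu R\}\le R^{1-\alpha+\varepsilon}.$$

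*Proof:* The statements about (1.2) were proved in Section 3.

*Comparison with random maps.* Fix $\delta$, and $q\ge n+2$. Let $\psi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $B=Q^{1/2}$ or $B=I$, put

$$G(x)=F(x)+\psi\!\left(\frac{\|g\|^2}{\delta_1^2\|x\|}\right)\|x\|^{1/2}B(x/\|x\|)\,g.$$

For small $\delta_1$, this map is $\delta$-close to $F$ for every $g\in R^n$. Call a step of (2.3) *regular* if $\|w_j\|\le\delta_2\|Z_j\|^{1/2}$, with $\delta_2$ so small that the cutoff is inactive at $g=B^{-1}w_j$.

By (2.4), the density of $w_j$ is at most $\gamma_\phi(w)+\varepsilon(1+\|w\|)^{-q}$. The first term is the law of $Q^{1/2}g$ for a standard normal $g$. The second is $O(\varepsilon)$ times the law of a vector $g$ with polynomial tails. In neither case does the law of $g$ depend on the position. Conversely, (2.4) bounds the density below by nearly $\gamma_\phi$ on any fixed bounded set.

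Multiplying conditional densities gives two comparisons, with $\varepsilon'$ as small as desired when $R_0$ is large.

(U) On paths whose steps are regular and start from radii at least $R_0$, the conditional law of $(Z_1,\dots,Z_j)$ is at most $(1+\varepsilon')^j$ times the law of the orbit of $Z_0$ under random $\delta$-close maps independent of $Z_0$.

(L) On paths that stay above $R_0$, it is at least $(1-\varepsilon')^j$ times such a law, with $g$ normal and conditioned to a large ball.

Since the maps are independent of $Z_0$, Proposition 2 applies to each realization.

*Randomized starts.* Suppose that $\|\theta_k\|\le M$. Draw a target uniformly from $R_1\mathcal O$, where $\mathcal O$ is a fixed bounded open set away from the origin, and apply Lemma 2. By discarding some successes at random, make the success probability the same for all targets. Start $Z_j$ at the time of success. The blurring radius is of order $\sqrt{R_1}$, while the steering error is bounded. Given success, the density of $Z_0$ with respect to $m$ is therefore bounded above. It is also bounded below on $R_1$ times any fixed compact subset of $\mathcal O$. Both bounds are independent of large $R_1$.

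*Return times.* Let $0<s<\alpha$. We first show that, for some $\delta,C,c,D$ and all $b\ge1$,

$$\int_{b/4\le\|x\|\le4b}\|x_j\|^s\,1\{\|x_0\|,\dots,\|x_j\|\ge1\}\,dm\le Cb^De^{-2cj}. \tag{4.1}$$

By Assumption 5(i), some iterate of $F$ halves the radius over $\mathcal A$. Perturbed orbits that avoid $\mathcal U$ for long must be near $\mathcal A$, so they shrink exponentially. An orbit counted in (4.1) thus enters $\mathcal U$ within $C(1+\log b)$ steps. Those steps change radii and densities by at most a power of $b$, up to constants. Now (3.1) and Proposition 2(a) give (4.1).

Take $q=n+2D+2$ and $1+\varepsilon'\le e^c$, and put

$$u_j=E\big[(\|Z_j\|/R_0)^s;\ \|Z_0\|,\dots,\|Z_j\|\ge R_0\big].$$

An irregular step from radius $r$ lands in the shell $r/4\le\|x\|\le4r$. By (2.4), its density there with respect to $m$ is at most $Cr^{(n-q)/2}=Cr^{-D-1}$, with $C$ independent of $R_0$. Split according to the last irregular step, and apply (U) and (4.1) afterward. This gives

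$$u_j\le C_0e^{-cj}+\frac C{R_0}\sum_{i<j}u_i\,e^{-c(j-1-i)},$$

where $C_0$ accounts for the bounded density of $Z_0$. For large $R_0$, it follows that $u_j\le C_1e^{-cj/2}$.

The time $\mathcal T$ to reach the ball $\|\theta\|\le2R_0$ is at most $C\sum_j\|Z_j\|1\{\|Z_0\|,\dots,\|Z_j\|\ge R_0\}$. Minkowski's inequality, or subadditivity when $s<1$, gives

$$E[\mathcal T^s\mid\text{past}]\le C, \tag{4.2}$$

uniformly for starting points in a bounded set. This proves recurrence.

If $\|\theta_k\|>R$, the current excursion from the ball has already lasted at least $(R-C)/\sqrt n$ steps. Sum over its starting time. For $1<s<\alpha$, (4.2) gives

$$\sup_k\Pr\{\|\theta_k\|>R\}\le C\sum_{i\ge cR}i^{-s}\le CR^{1-s}.$$

This is the upper bound in (d), and it bounds the moments of order $p<\alpha-1$.

*Bursts.* Let $0<\alpha<s'<s$, and fix $M$. At a time $k$ with $\|\theta_k\|\le M$, use a randomized start covering the shell $R_1\le\|x\|\le2R_1$, with $R_1$ much larger than $M$ and $R_0$. Apply Proposition 2(b) with exponent $s'$, and then (L). Only $O(T\log R)$ steps of $Z_j$ are needed, so a small $\varepsilon'$ costs no more than a constant times $R^{s'-s}$.

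We obtain an event of conditional probability at least $cR^{-s}$ on which the following happens. After at most $N_0$ steps, the error stays above $M$ until it exceeds $2R$, which it does within $CR$ steps. It then stays above $R$ for at least $\lfloor R/\sqrt n\rfloor$ steps.

Two starting times $k<k'$ can claim the same one of these final steps only if $k'\le k+N_0$, because $\|\theta_{k'}\|\le M$. Hence, for all large $R$ and all $K$,

$$\sum_{k\le K+CR}\Pr\{\|\theta_k\|>R\}\ge cR^{1-s}\sum_{k\le K}\Pr\{\|\theta_k\|\le M\}. \tag{4.3}$$

If $\alpha<1$, choose $s<1$, divide by $K$, and let first $K$ and then $R$ tend to infinity. This proves (c). If $\alpha>1$, or if some moment is bounded, choose $M$ so that every probability on the right is at least $1/2$. Then (4.3) gives the lower bound in (d), and it rules out a bounded moment of order $p>\alpha-1$.

*Divergence.* If $\alpha=0$, some attractor has $\rho(\nu_i)>0$, so $P_i(-s)<0$ for a small $s>0$. Use a randomized start at radius of order $R_1$, with directions well inside a trapping neighborhood of that attractor. Given success, (U) and Proposition 2(a) yield

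$$E\big[(\|Z_j\|/R_1)^{-s};\ \text{the first }j\text{ steps are regular and start above }R_0\big]\le Ce^{-cj},$$

with $C$ independent of $R_1$.

Put $r_j=R_1^{1/2}e^{cj/(2s)}$. Consider the first $j$ at which $\|Z_j\|<r_j$ or the step from $Z_j$ is irregular. The first alternative has probability at most $CR_1^{-s/2}e^{-cj/2}$, by Markov's inequality. The second has probability at most $C/r_j$, by (2.4). For large $R_1$, these bounds sum to less than $1/2$.

Thus, whenever $\|\theta_k\|\le M$, the conditional probability that the error diverges is at least some $c(M)>0$. By Lévy's zero-one law, the error almost surely visits each ball only finitely often. ∎

## 5. EXAMPLES

The intermediate cases of Theorem 2 occur with a scalar input on an ordinary delay line.

**Theorem 3:** Let $n=6$ and $\alpha_0\in(0,\infty)$. There are Markov modulated inputs satisfying Assumptions 1 through 5 whose index is arbitrarily close to $\alpha_0$. For each of them, (1.2) diverges along a ray and reaches the origin from almost every initial condition.

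*Remark:* With $\alpha>3$, the averaged equation is unstable and the algorithm is mean square stable. With $\alpha<1$, an averaged trajectory from a random initial point converges almost surely, yet the algorithm spends a vanishing expected fraction of its time in every ball.

*Proof:* Write $f=f_{av}$, $\mathbf 1=(1,1,1,1,1,1)'$ and $u=(1,1,1,-1,-1,-1)'$. The first three taps form one block and the last three another.

*The background input.* Take independent samples with a smooth density supported in $[-11,11]$. It has mass nearly $\beta\in[0.1,0.2]$ close to $10$, mass nearly $1-\beta$ close to $-1$, and a small component that is positive on $(-1,1)$. Let $f^0$ be its averaged update. Then $f^0(\mathbf 1)=\kappa(\beta)\mathbf 1$, where $\kappa$ is continuous and close to $2\beta-1+2(1-\beta)^6$. Thus $\kappa(0.1)>0.2$ and $\kappa(0.2)<-0.07$.

Suppose that the law of a regressor $X$ is unchanged by exchanging taps $i$ and $j$, and let $\tilde X$ be the exchanged vector. Then

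$$f_i-f_j=\tfrac12E\{(\mathrm{sgn}X_i-\mathrm{sgn}X_j)(\mathrm{sgn}X'\theta-\mathrm{sgn}\tilde X'\theta)\}. \tag{5.1}$$

Since $X'\theta-\tilde X'\theta=(X_i-X_j)(\theta_i-\theta_j)$, the integrand is nonnegative when $\theta_i\ge\theta_j$. For the background input, restrict to $(X_i-X_j)/2\in[1/8,1/4]$, with $(X+\tilde X)/2$ in a small cube about zero and $|(X+\tilde X)'\theta|<(\theta_i-\theta_j)/4$. This gives

$$f^0_i-f^0_j\ge c\,(\theta_i-\theta_j)/\|\theta\|\qquad(\theta_i\ge\theta_j). \tag{5.2}$$

*Inserted frames.* With small frequency $\zeta$, insert frames of eight samples, separated by at least five background samples. A frame consists of a six-vector $w$ between two guards. The entries of $w$ lie in $[-11,11]$, and its law is invariant under permutations within each block. The guards have magnitudes near $200$ and independent symmetric signs. Of the thirteen regressors that meet a frame, one equals $w$ and each of the others contains exactly one guard.

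Let $a$ be the mean of the coordinates of $\theta$, and put $\Delta=\max\theta_i-\min\theta_i$. Consider the cone $\mathcal K=\{a>0,\ \Delta<y_0a\}$, where $y_0\le1/2$. In this cone a guard determines the error sign. A guard at tap $i$ thus contributes $e_i$ to $f$, and

$$f=f^b+\zeta f^w,\qquad f^b=(1-13\zeta)f^0+2\zeta\mathbf 1,\qquad f^w=E\{\mathrm{sgn}(w)\,\mathrm{sgn}(w'\theta)\}.$$

Choose $\beta$ so that $f^b(\mathbf 1)=0$.

By (5.2), $\dot\Delta\le-c\Delta/\|\theta\|+C\zeta$ everywhere. On the closure of $\mathcal K$, $|\dot a|\le C(y_0+\zeta)$. Choose $y_0$ small and then $\zeta\ll y_0$. The directions in $\pm\mathcal K$ then form a trapping set $\mathcal U$. Outside it, $\Delta$ is comparable to $\|\theta\|$ and decreases at a uniform rate. This proves Assumption 5(i), whatever the law of $w$.

Inside $\mathcal K$, (5.1) and (5.2) show that $(\theta_i-\theta_j)/a$ decays exponentially, in the time $d\sigma=dt/a$, for taps in the same block. Directions are therefore attracted to the invariant plane $\theta=a(\mathbf 1+yu)$. On this plane write $f=f_+(y)\mathbf 1+f_-(y)u$. Then

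$$\frac{dy}{d\sigma}=g(y):=-f_-+yf_+,\qquad \frac{d\log a}{d\sigma}=r(y):=-f_+.$$

For $f^b$ alone, $g(0)=r(0)=0$, and $yg(y)<0$ for $0<|y|\le y_0/2$.

*Shaping the flow.* For small $y_1>0$, we aim for

$$g(y)=y_1y\,(1-y^2/y_1^2),\qquad r(y)=(y_1/\alpha_0)(1-2y^2/y_1^2)\qquad(|y|\le2y_1).$$

On $2y_1\le|y|\le3y_1$, interpolate smoothly to the values given by $f^b$, keeping $yg(y)<0$. The required corrections $p_\pm$ to $f_\pm$ are smooth and compactly supported, with total variation $O(y_1)$. Take $y_1$ so small that the total variation is less than $\zeta/2$.

For $|t|\le1$ and signs $s_1,s_2$, let $w$ have the blocks

$$(3s_1,\ 3s_1,\ 1-t-6s_1),\qquad(3s_2,\ 3s_2,\ -1-t-6s_2),$$

each randomly permuted. On the plane, $w'\theta=2a(y-t)$. According to the two signs, this pattern contributes $\pm\frac13\mathbf 1\,\mathrm{sgn}(y-t)$ or $\pm\frac13u\,\mathrm{sgn}(y-t)$ to $f^w$. Since

$$p_\pm(y)=\tfrac12\int p_\pm'(t)\,\mathrm{sgn}(y-t)\,dt,$$

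mixing the patterns with weights $3|p_\pm'(t)|\,dt/(2\zeta)$ realizes the corrections. The weights total less than one. Divide the remaining probability equally between two patterns with the same $t$ and opposite signs.

Add small independent noises, with a common smooth compactly supported density, to the entries of $w$. Then replace the integrals over $t$ by fine Riemann sums. The input is now Markov modulated, and $g,r$ are arbitrarily close in $C^1$ to their targets.

Each of the two cones consequently has three chain recurrent directions. Two are sinks, near $y=\pm y_1$, at which $r<0$. The third is a saddle near $y=0$, with one unstable exponent close to $y_1$ and radial rate close to $y_1/\alpha_0$. The only connections run from the saddle to the sinks, so they are transversal. Assumption 5 holds, the saddle is a diverging ray, and $\alpha$ is close to $\alpha_0$.

Finally, mix a Gaussian density of tiny weight into every sample density, to obtain Assumption 3. This changes $f$ slightly in $C^0$ on $S$ and in $C^1$ on $\bar{\mathcal U}$, which preserves the conclusions above. Assumption 4 holds because $E\{\mathrm{sgn}\,x_0\,\mathrm{sgn}\,x_1\}$ is close to $(2\beta-1)^2$. ∎

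## 6. CONCLUSION

Under Assumptions 1 through 4, stability of the averaged equation is equivalent to a bounded exponential moment for the sign-sign algorithm. In this sense the converse sought in [1] is true. It is false for mean square stability, since the algorithm can tolerate diverging trajectories that repel their neighbors strongly enough.

Under Assumption 5, the index (1.3) measures this tolerance. Almost sure divergence corresponds to a positive measure of diverging averaged trajectories. When those trajectories have measure zero, a finite index still produces power law bursts, and reducing the gain only rescales them.

We have not decided the boundary cases $\alpha=1$ and $p=\alpha-1$, nor the exact exponent when Assumption 5 fails. Inputs with finitely many values, or with uncorrelated signs, also lie outside the present assumptions.
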